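\documentclass[11pt]{article}

\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{xspace}

\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\est}{\mathrm{est}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\lft}{\mathsf{left}}
\newcommand{\mdl}{\mathsf{mid}}
\newcommand{\rgt}{\mathsf{right}}
\newcommand{\In}{I^{\mathrm{noise}}}
\newcommand{\Ic}{I^{\mathrm{color}}}
\newcommand{\Ity}{I^{\mathrm{type}}}
\newcommand{\separate}{\texttt{Separate}\xspace}
\newcommand{\skc}{\texttt{Sketch-kCenter}\xspace}
\newcommand{\skm}{\texttt{Sketch-kMedian}\xspace}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}

\begin{document}

\title{Clustering from Explicit Distances:\\
A Communication Lower Bound for $k$-Center that Fails for $k$-Median}
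\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The MapReduce algorithms of Ene, Im and Moseley for $k$-center and $k$-median
take as input a list of all distances between $n$ points. They use little
memory on each machine, but they move data about every point. We ask whether
this traffic can be avoided, and we find that the answer differs for the two
problems. Suppose that the distances are polynomially bounded integers, divided
adversarially among at least $2\lceil\log n\rceil$ machines. For
$2\alpha+1\le k\le n/4$, we prove that every randomized $\alpha$-approximation
for $k$-center communicates $\Omega(n/(\alpha^2\log n))$ bits, in any number of
rounds. Likewise, an algorithm that makes $p$ passes over the list needs
$\Omega(n/(p\alpha^2\log^2 n))$ bits of memory. For constant $k$ and
$\alpha\ge2$, these bounds are tight up to polylogarithmic factors. In contrast,
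for every constant $\delta>0$, $k$-median has a constant approximation that uses
$O(1/\delta)$ passes and $k^{O(1)}n^\delta$ bits of memory, or $O(1/\delta)$
rounds and that much communication per machine. With the same resources we
approximate $k$-center within $O(k^{1.59})$.
\end{abstract}

\section{Introduction}

Ene, Im and Moseley \cite{EIM} gave constant factor approximations for metric
$k$-center and $k$-median that run in $O(1/\delta)$ MapReduce rounds with memory
$O(k^2n^\delta)$ on each machine. Both algorithms repeatedly draw a small sample
and discard the points that are close to it. To decide whether a point is close,
they route its distances to the sample to a common reducer. The sample is small,
but this step moves at least one record for nearly every input point. The
theorems of \cite{EIM} do not charge for this traffic, and the experiments there
leave it out of the running time.

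It is natural to hope that the traffic is unnecessary. Each machine would keep
its part of the input and send only a short summary in each round. A single
small machine might even solve the problem by scanning the input a few times.
This is known to be possible when machines store points and can evaluate the
distance between any two of them. In this paper we study the input format of
\cite{EIM}, in which machines store distances. We show that the hope is
justified for $k$-median and false for $k$-center.

\smallskip\noindent
\textbf{Problems:}
Let $d$ be a metric on $V=\{0,\dots,n-1\}$, let $k<n$, and write
$d(x,S)=\min_{s\in S}d(x,s)$. We seek a set $S\subseteq V$ of at most $k$
centers. Its $k$-center cost is $\max_x d(x,S)$, and its $k$-median cost is
$\sum_x d(x,S)$. We write $\opt$ for the least cost in the problem under
discussion. Logarithms are in base two.

\smallskip\noindent
\textbf{Input Representation:}
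The input has exactly one \emph{record} $\langle x,y,d(x,y)\rangle$ for each
unordered pair of distinct points. Distances are positive integers bounded by a
known $\Delta=n^{O(1)}$. An adversary decides which machine holds each record
or, in the streaming setting, in which order the records appear. The algorithm
is promised that $d$ is a metric.

\smallskip\noindent
\textbf{Contributions:}
Our main result is an unconditional lower bound.

\begin{theorem}\label{thm:lower}
Let $\alpha\ge1$ and $2\alpha+1\le k\le n/4$. Consider a randomized algorithm
that, on every input, returns a set of $k$-center cost at most $\alpha\,\opt$
with probability at least $2/3$.
\begin{enumerate}
\item If the records are divided arbitrarily among at least
$2\lceil\log n\rceil$ machines, it communicates $\Omega(n/(\alpha^2\log n))$
bits.
\item If it makes $p$ passes over an arbitrarily ordered stream of the records,
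it uses $\Omega(n/(p\alpha^2\log^2n))$ bits of memory.
\end{enumerate}
This holds even if the algorithm may return as many as $n/4$ centers.
\end{theorem}

For example, a $2$-approximation for five centers already needs nearly linear
communication. The last sentence of the theorem shows that the bound also
applies to the sampling stage of \cite{EIM} alone, which computes a small set
within distance $2\,\opt$ of every point.

For constant $k$ and $\alpha\ge2$, the theorem is tight up to polylogarithmic
factors. The $2$-approximation of Gonzalez \cite{Gonzalez} reads only $k$ rows
of the distance table, so it runs on $t\le n$ machines with $O(kn\log n)$ bits
of communication. By treating $n/q$ points at a time, it also runs in $kq$
passes with $O((n/q+k)\log n)$ bits of memory.

Two algorithms mark the limits of the lower bound. Let $c=\log 3<1.585$.

\begin{theorem}\label{thm:center}
For every constant $\delta>0$, there is a randomized algorithm for $k$-center
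that uses $O(1/\delta)$ passes and $O(k^2n^\delta)$ bits of memory, and returns
a $4k^{c}$-approximation with high probability.
\end{theorem}

\begin{theorem}\label{thm:median}
For all constants $\delta,\gamma>0$, there is a randomized algorithm for
$k$-median that uses $O(1/\delta)$ passes and $O(k^{11}n^\delta)$ bits of
memory, and returns a $(6+\gamma)$-approximation with high probability.
\end{theorem}

Both algorithms take polynomial time. Both also run on distributed records in
$O(1/\delta)$ rounds, and the stated memory then bounds the number of bits that
each machine exchanges with a coordinator. Thus, for $k=n^{o(1)}$ and a fixed
$\delta<1$, a constant number of passes and memory $k^{O(1)}n^\delta$ give a
constant ratio for $k$-median, while the best ratio for $k$-center lies between
$(k-1)/2$ and $4k^c$. We do not determine its exponent.

\smallskip\noindent
\textbf{Adapting Existing Lower Bounds to Metrics:}
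A $k$-center algorithm must find a point that is far from all the others.
Finding an isolated vertex in a distributed graph is hard, by a simple reduction
from set disjointness. That reduction does not carry over, because a metric input
is very redundant. The outlier appears in $n-1$ records, and all of them are
large. The other points form a few tight clusters, so their records nearly
determine one another. Finally, the machines must produce every record exactly
once, without talking, and the result must obey the triangle inequality.

We place the ordinary points near a line segment, and each machine sees their
positions with a little private noise. Each machine sees the outlier at an
ordinary position too, but different machines see it at very different
positions. This much resembles the gap-$\ell_\infty$ problem
\cite{SaksSun,BJKS}. The new part is the division of the records. It lets any
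point be shown to each machine at a position far from all the points that this
machine pairs it with. The division depends on hidden colors, which correlate
the inputs of the machines. We therefore analyze each machine after averaging
over the color information that it lacks, and only then combine the machines.

\smallskip\noindent
\textbf{Related Work:}
The closest work is by Chen, Khanna and Tan \cite{CKT}, who call a list of all
distances a \emph{metric stream} and point out that the standard reductions seem
to fail for it. They prove that estimating the minimum spanning tree cost within
a factor $\alpha$ takes $\Omega(n/\alpha^2)$ space in one pass and
$\widetilde\Omega(\sqrt{n/(\alpha p^2)})$ space in $p$ passes. Their multi-pass
instances consist of widely separated clusters, and the bound is roughly the
number of clusters. For $k$-center this amounts to a bound of order $k$. Our
bound is nearly linear in $n$ with a constant number of clusters. We know of no
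earlier multi-pass bound for $k$-center in metric streams that is polynomial in
$n$ for fixed $k$ and ratio at least $2$.

When the input items are points, $k$-center is easy. One pass and $O_\eps(k)$
stored points give a $(2+\eps)$-approximation \cite{MK,Guha}. For points divided
among $t$ machines, Zhang \cite{Zhang} proves an $\Omega(tk)$ communication
bound for ratios below $2$, and notes that $\widetilde O(tk)$ communication
suffices for ratio $2.01$.

Our lower bound uses the information complexity method of Bar-Yossef, Jayram,
Kumar and Sivakumar \cite{BJKS}, with an inequality of Jayram \cite{Jayram}.
Braverman et al.\ \cite{BGMNW} applied that inequality to machines with
independent noise. Our algorithms combine iterative sampling
\cite{EIM,KMVV}, the ring sampling of Chen \cite{Chen}, and $\ell_0$-sampling
\cite{JST}.

\subsection{Model Overview}

We prove the lower bound in the \emph{blackboard} model. The machines have
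shared random bits and unlimited computing power, and they take turns writing on
a board that all of them can read. The board and the random bits determine who
writes next and what the final answer is. The communication is the worst-case
number of bits written. This model covers the following two settings.

\begin{itemize}
\item \textbf{MapReduce:} We count all keys and values that move between
machines, we charge each machine at least one bit per round, and we deliver the
answer to a coordinator that holds no records. All messages can then be written
on the board at a constant factor overhead.
\item \textbf{Streaming:} The answer is read from the final memory state. Then
$t$ machines can simulate $p$ passes with $s$ bits of memory by writing
$O(pts)$ bits, since each machine can run the algorithm on its own records and
post the state.
\end{itemize}

Our instance has $t=2\lceil\log n\rceil$ machines. If $m\ge t$ machines are
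available, we can spread each of the $t$ shares evenly over $\lfloor m/t\rfloor$
of them, which the original machine simulates. So the bound also holds when each
machine has only $O(n^2\log n/m)$ records, as the sublinear memory model of
Karloff, Suri and Vassilvitskii \cite{KSV} requires.

\section{Constructions}

This section describes the hard instance and the two algorithms. The
propositions stated here are proved in Section~\ref{sec:analysis}.

\subsection{The Hard Instance}

Let $L=\lceil20\alpha\rceil$, $N=3L+3$, $\ell=\lceil\log n\rceil$ and $t=2\ell$.
We assume that $n\ge100N^2$, since otherwise the bounds of
Theorem~\ref{thm:lower} are $O(1)$.

A \emph{type} consists of an integer \emph{position} and a \emph{color}. There
are $N$ types, which we arrange in a path as follows:
\[
(0,\lft),\dots,(L,\lft),\ (L,\mdl),\dots,(2L,\mdl),\ (2L,\rgt),\dots,(3L,\rgt).
\]
Each point $y$ receives an independent, uniformly random type $U_y$. We write
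$\theta(y)$ for its position.

Let $y_1,\dots,y_\ell$ be the binary digits of $y$. The \emph{level} of a pair
$\{y,z\}$ is the least $j$ with $y_j\ne z_j$. The \emph{flag} of $y$ at level
$j$ is
\[
f_j(y)=\begin{cases}
1&\text{if $y_j=0$ and $y$ has color $\rgt$,}\\
1&\text{if $y_j=1$ and $y$ has color $\lft$,}\\
0&\text{otherwise.}
\end{cases}
\]
The machines are the pairs $i=(j,b)$ with $1\le j\le\ell$ and $b\in\{0,1\}$. For
every machine $i$ and point $y$, we draw an independent uniform noise bit
$\xi_i(y)$. The \emph{view} that machine $i=(j,b)$ has of $y$ consists of the
flag $f_j(y)$ and the \emph{reading} $\pi_i(y)=\theta(y)+\xi_i(y)$.

Each machine builds its records from its views alone. Machine $i=(j,b)$ holds
the pairs $\{y,z\}$ of level $j$ for which $\max\{f_j(y),f_j(z)\}=b$, and it
gives them the distance
\begin{equation}\label{eq:dist}
d(y,z)=3+\min\{L,\,|\pi_i(y)-\pi_i(z)|\}.
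\end{equation}
We call this random input the \emph{plain instance}.

The \emph{instance planted at $x$} differs only in the views of $x$. Machine
$i=(j,b)$ sees the flag and the noisy reading that $x$ would have if its type
were the \emph{disguise} $v_i$ in the following table.

\begin{center}
\begin{tabular}{|c|c|c|l|}
\hline
$x_j$ & $b$ & disguise $v_i$ & points that machine $i$ pairs with $x$\\
\hline
$0$ & $0$ & $(0,\lft)$  & $\mdl$ or $\rgt$, positions in $[L,3L]$\\
$0$ & $1$ & $(2L,\mdl)$ & $\lft$, positions in $[0,L]$\\
$1$ & $0$ & $(3L,\rgt)$ & $\lft$ or $\mdl$, positions in $[0,2L]$\\
$1$ & $1$ & $(L,\mdl)$  & $\rgt$, positions in $[2L,3L]$\\
\hline
\end{tabular}
\end{center}

The first proposition says that an algorithm must find $x$. The second says that
a short protocol hardly notices that $x$ was planted. We use the Hellinger
distance $h$, defined by $h^2(P,Q)=1-\sum_\omega\sqrt{P(\omega)Q(\omega)}$. The
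total variation distance is at most $\sqrt2\,h$.

\begin{proposition}\label{prop:valid}
The instance planted at $x$ always has exactly one record for each pair, and $d$
is always a metric. With probability at least $0.99$, every set of $k$-center
cost at most $\alpha\,\opt$ contains $x$.
\end{proposition}

\begin{proposition}\label{prop:hide}
Fix a deterministic protocol that writes at most $C$ bits. Let $\mu$ be the
distribution of its transcript on the plain instance, and let $\mu_x$ be the
distribution on the instance planted at $x$. Then
$\sum_{x\in V}h^2(\mu,\mu_x)\le545\,tN^2C$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that the algorithm communicates $C$ bits. We may force it to stop after
$C$ bits and to return at most $n/4$ points, whatever the machines hold. Run it
on the instance planted at a uniformly random $x$. By
Proposition~\ref{prop:valid}, its output contains $x$ with probability at least
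$0.99\cdot2/3=0.66$. Fix the random bits so that this remains true. On the plain
instance, the output contains an independent uniform point $x$ with probability
at most $1/4$. By Proposition~\ref{prop:hide} and the Cauchy--Schwarz
inequality,
\[
0.41\le\frac1n\sum_x\sqrt2\,h(\mu,\mu_x)\le\sqrt{1090\,tN^2C/n}.
\]
Hence $C\ge n/(7000\,tN^2)=\Omega(n/(\alpha^2\log n))$. A streaming algorithm
with $s$ bits of memory gives $C=O(pts)$, which proves the second part.
\end{proof}

\subsection{The Algorithms}

Whether a point lies in a ball around $s$ is decided by a single record. If
several balls are disjoint, the indicator vector of their union is therefore a
sum of contributions from single records, and it can be sketched. Both of our
algorithms enlarge the balls around their centers until they are disjoint.

An \emph{$r$-system} on a set $S\subseteq V$ is a partition of $S$ into groups.
Each group $G$ has a leader $s_G\in G$ and the radius $\rho_G=r|G|^c$, and we
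require that
\begin{equation}\label{eq:system}
d(s_G,s)+r\le\rho_G\qquad\text{for all }s\in G.
\end{equation}
The \emph{ball} of $G$ is $\{x\in V: d(x,s_G)\le\rho_G\}$. A group with one
point satisfies (\ref{eq:system}). Every $r$-system is also a $2r$-system, with
larger balls.

\begin{algorithm}[h!]
\caption{\separate (applied to an $r$-system)}
\begin{algorithmic}[1]
\WHILE{two groups $G,H$ with $|G|\ge|H|$ have $d(s_G,s_H)\le\rho_G+\rho_H$}
\STATE Replace $G$ and $H$ by the group $G\cup H$ with leader $s_G$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:separate}
\separate returns an $r$-system on $S$. Its balls are disjoint, have radius at
most $r|S|^c$, and cover every point within distance $r$ of $S$. The ball of
each original group lies in the ball of the final group that contains it.
\end{proposition}

A \emph{region} is obtained from $V$, or from a ball, by removing at most $k$
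disjoint balls that it contains. We specify it by the centers and radii of these
balls.

\begin{proposition}\label{prop:sample}
Let $a$ be a constant. Given a region $K$, one pass computes $|K|$ and, if $K$
is nonempty, draws independent points from $K$. Each draw uses $O(\log^3n)$ bits
and is uniform up to total variation distance $n^{-a}$. On distributed records,
each machine sends the same number of bits.
\end{proposition}

The following algorithm takes a guess $r$ for the radius. We run it in parallel
for all powers of two $r$ in $[1,4\Delta]$, and we keep the answer of the
smallest guess that does not fail.

\begin{algorithm}[h!]
\caption{$\skc(k,\eps,r)$}
\begin{algorithmic}[1]
\STATE Let $S=\emptyset$, with the empty $r$-system.
\FOR{$\lfloor1/\eps\rfloor+2$ iterations}
\STATE Let $R$ be $V$ minus the balls of the system. If $|R|=0$, return $S$.
\STATE Draw $m=\lceil(2k+3)n^\eps\ln n\rceil$ points from $R$. Collect all
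distances among these points and $S$.
\STATE For each drawn point $x$ in turn, if $d(x,S)>r$, add $x$ to $S$ as a new
group.
\STATE If $|S|>k$, fail. Otherwise apply \separate.
\ENDFOR
\STATE Fail.
\end{algorithmic}
\end{algorithm}

For $k$-median we use disjoint balls at every scale. Let $S$ be a nonempty set
of at most $k$ points, and let $J=\lceil\log\Delta\rceil$. At scale $-1$, each
point of $S$ is its own group and its own ball, of radius zero. For
$j=0,\dots,J$, we regard the groups of scale $j-1$ as a $2^j$-system and apply
\separate to obtain scale $j$. A \emph{cell} of $S$ is a ball of scale $-1$, or
a ball of scale $j\ge0$ minus the balls of scale $j-1$ inside it. By
Proposition~\ref{prop:separate}, the cells are regions and they partition $V$.
There are at most $k(J+2)$ of them.

\begin{algorithm}[h!]
\caption{$\skm(k,\eps)$}
\begin{algorithmic}[1]
\STATE Let $S$ be any $k$ points. Let $\eta=1/(4k^cn^\eps)$ and
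$m=\lceil(k+3)\eta^{-2}\ln n\rceil$.
\FOR{$T=\lceil2\log(n^2\Delta)/(\eps\log n)\rceil$ iterations}
\STATE Collect the distances within $S$ and form the cells of $S$.
\STATE From each nonempty cell $K$ draw $m$ points, each with weight $|K|/m$.
\STATE Collect all distances among the drawn points.
\STATE Replace $S$ by the output of a weighted $k$-median algorithm
$\mathcal A$ on these points.
\ENDFOR
\STATE Return $S$.
\end{algorithmic}
\end{algorithm}

In \skc the growth of the balls enters the approximation ratio. In \skm it only
increases the variance of an estimate, and more samples make up for it.

\section{Analysis}\label{sec:analysis}

\subsection{The Planted Metric}

\begin{proof}[Proof of Proposition~\ref{prop:valid}]
In every row of the table, the disguise gives $x$ the flag $0$ at level $j$. So
the two machines of level $j$ agree on all flags, and exactly one of them holds
each pair of that level.

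If machine $(j,b)$ holds $\{x,y\}$, then $y_j=1-x_j$ and $f_j(y)=b$. By the
definition of the flags, $y$ is as described in the last column of the table. In
all four cases, $\theta(y)$ differs by at least $L$ from the position of the
disguise.

Define $D(y,z)=\min\{L,|\theta(y)-\theta(z)|\}$ and $D(x,y)=D(y,x)=L$ for
$y,z\ne x$. The function $D$ obeys the triangle inequality. The noise bits
change a difference of readings by at most one, so (\ref{eq:dist}) gives
\[
D(y,z)+2\le d(y,z)\le D(y,z)+4
\]
for every pair of distinct points, including the pairs that contain $x$. For
distinct $y,z,w$ it follows that
\[
d(y,w)\le D(y,w)+4\le (D(y,z)+2)+(D(z,w)+2)\le d(y,z)+d(z,w).
\]
Hence $d$ is a metric.

The probability that some position is taken by no point of $V\setminus\{x\}$ is
at most $N(1-1/N)^{n-1}\le Ne^{-99N}<0.01$. Suppose that every position is
taken, and let $\rho=\lceil3L/(2(k-1))\rceil$. The $3L+1$ positions can be cut
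into at most $k-1$ intervals of at most $2\rho+1$ positions each. Choose as
centers $x$ and one point in the middle of each interval. Since $k-1\ge2\alpha$,
this shows that
\[
\alpha\,\opt\le\alpha(\rho+4)\le 3L/4+5\alpha\le L.
\]
A set that omits $x$ has cost at least $L+2$.
\end{proof}

\subsection{Hiding the Outlier}

In this section we prove Proposition~\ref{prop:hide}. We use three standard
facts, in which $I$ is mutual information and $H$ is entropy.

\begin{enumerate}
\item[(F1)] The distance $h$ is a metric, and taking marginals does not increase
it.
\item[(F2)] If $Y$ has distribution $Q$, and distribution $Q_a$ given $X=a$, then
$I(X;Y)\ge2\sum_a\Pr[X=a]\,h^2(Q_a,Q)$. This holds because the
Kullback--Leibler divergence is at least $2h^2$.
\item[(F3)] If $X_1,\dots,X_m$ are independent given $W$, then
$\sum_a I(Y;X_a\mid W)\le H(Y)$.
\end{enumerate}

Let $\Pi$ be the transcript on the plain instance, so that $H(\Pi)\le C$. Let
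$U$, $\Theta$ and $F_j$ be the vectors of all types, all positions and all flags
at level $j$. Define
\[
\In_x=\sum_i I(\Pi;\xi_i(x)\mid U),\qquad
\Ic_{x,j}=I(\Pi;U_x\mid\Theta,F_j),\qquad
\Ity_x=I(\Pi;U_x).
\]
The noise bits are independent given $U$. The types are independent, and they
remain so given $(\Theta,F_j)$. Hence (F3) gives
\begin{equation}\label{eq:budget}
\sum_x\In_x\le C,\qquad
\sum_x\Ic_{x,j}\le C\ \text{ for each }j,\qquad
\sum_x\Ity_x\le C.
\end{equation}

Now fix $x$. Let $Z=(U_y)_{y\ne x}$, and let
$W_j=(\theta(y),f_j(y))_{y\ne x}$, which is a function of $Z$. A \emph{profile}
$\sigma=(\sigma_i)$ specifies, for each machine $i$, a distribution $\sigma_i$
for its view of $x$. Generate the views of the other points as in the plain
instance, draw the views of $x$ independently from the $\sigma_i$, and run the
protocol. Let $P[\sigma]$ be the joint distribution of $Z$ and the transcript.
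Let $P^j[\sigma]$ be the joint distribution of $W_j$ and the transcript. The
records need not form a valid input, since the protocol produces a transcript
whatever the machines hold.

A transcript $\tau$ occurs exactly when the views of each machine are consistent
with the messages of that machine in $\tau$. Given $Z$, the views of different
machines are independent. Further, the views of a machine $i$ of level $j(i)$
depend on $Z$ only through $W_{j(i)}$. Therefore
\begin{equation}\label{eq:product}
P[\sigma](z,\tau)=\Pr[Z=z]\prod_i\phi_i\bigl(W_{j(i)}(z),\tau,\sigma_i\bigr),
\end{equation}
where $\phi_i$ is the probability that the views of machine $i$ are consistent
with $\tau$.

The first part of the next lemma is Jayram's inequality \cite{Jayram}. The
second is the Pythagorean lemma of \cite{BJKS}, applied after summing out what
machine $i$ does not see. We include both proofs.

\begin{lemma}\label{lem:paste}
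Let $\sigma$ and $\sigma'$ be profiles. For a set $M$ of machines, let $P_M$ be
the distribution $P[\cdot]$ of the profile that agrees with $\sigma'$ on $M$ and
with $\sigma$ elsewhere. Then
\begin{enumerate}
\item[(a)] $h^2(P[\sigma],P[\sigma'])\le4\sum_i h^2(P[\sigma],P_{\{i\}})$, and
\item[(b)] $h^2(P[\sigma],P_{\{i\}})\le2\,h^2(P^j[\sigma],P^j[\sigma'])$ for
every machine $i$ of level $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $g(M)=h^2(P_\emptyset,P_M)$. If $M$ and $M'$ are disjoint, then
(\ref{eq:product}) gives $P_MP_{M'}=P_\emptyset P_{M\cup M'}$ pointwise, and so
$h^2(P_M,P_{M'})=g(M\cup M')$. Let $M_1,\dots,M_m$ be disjoint, with $m$ even,
and consider the vectors $e_a=(\sqrt{P_{M_a}}-\sqrt{P_\emptyset})/\sqrt2$. Then
\[
\sum_{a<b}g(M_a\cup M_b)=\sum_{a<b}\|e_a-e_b\|^2\le m\sum_a\|e_a\|^2
=m\sum_a g(M_a).
\]
A random perfect matching contains each pair with probability $1/(m-1)$. So we
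can merge the sets in pairs while multiplying $\sum_a g(M_a)$ by at most
$m/(m-1)$. Start from the single machines, padded with empty sets to a power of
two, and merge until one set remains. The total factor is at most
$\prod_{r\ge1}2^r/(2^r-1)<4$.

(b) Let $\phi(w,\tau)$ be the factor of machine $i$ in (\ref{eq:product}) under
$\sigma$. Let $\psi(w,\tau)$ be the product of all the other factors, including
$\Pr[Z=z]$, summed over the $z$ with $W_j(z)=w$. Define $\phi'$ and $\psi'$ in
the same way under $\sigma'$. Then $P^j[\sigma]=\phi\psi$ and
$P^j[\sigma']=\phi'\psi'$. Let $M$ consist of all machines except $i$. With sums
over $(w,\tau)$, we have
\[
\sum\sqrt{\phi\phi'}\,\psi=1-h^2(P[\sigma],P_{\{i\}}),\qquad
\sum\sqrt{\phi\phi'}\,\psi'=1-h^2(P_M,P[\sigma'])\le1.
\]
Adding these and using $\psi+\psi'\ge2\sqrt{\psi\psi'}$ gives
\[
2-h^2(P[\sigma],P_{\{i\}})\ge2\sum\sqrt{\phi\psi\,\phi'\psi'}
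=2-2h^2(P^j[\sigma],P^j[\sigma']).\qedhere
\]
\end{proof}

For a type $u$, let $\sigma^u$ be the profile of the views of $x$ in the plain
instance given $U_x=u$. Write $P_u=P[\sigma^u]$ and $P^j_u=P^j[\sigma^u]$. We
now walk along the path of types. A step changes either the position or the
color, and we treat the two cases in turn.

\begin{lemma}\label{lem:position}
The sum of $h(P_u,P_{u'})$ over all consecutive types $u,u'$ of the same color
is at most $4N\sqrt{\In_x}$.
\end{lemma}

\begin{proof}
Let $A(u)=\sum_i I(\Pi;\xi_i(x)\mid Z,U_x=u)$, so that $\sum_uA(u)=N\In_x$. For
$e\in\{0,1\}$, let $Q_{u,e}$ be the distribution of $(Z,\Pi)$ given that $U_x=u$
and that $\xi_i(x)=e$ for all $i$. This is $P[\sigma']$ for a profile $\sigma'$.
Apply Lemma~\ref{lem:paste}(a) to $\sigma^u$ and $\sigma'$. Here $P_{\{i\}}$ is
the distribution of $(Z,\Pi)$ given $U_x=u$ and $\xi_i(x)=e$. Since $\xi_i(x)$
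is a uniform bit independent of $U$, (F2) gives
\[
h^2(P_u,P_{\{i\}})\le I((Z,\Pi);\xi_i(x)\mid U_x=u)=I(\Pi;\xi_i(x)\mid Z,U_x=u).
\]
Thus $h^2(P_u,Q_{u,e})\le4A(u)$.

If $u'$ follows $u$ and has the same color, then $Q_{u,1}=Q_{u',0}$, because all
views of $x$ agree. So $h(P_u,P_{u'})\le2\sqrt{A(u)}+2\sqrt{A(u')}$. The sum in
the lemma is therefore at most $4\sum_u\sqrt{A(u)}\le4N\sqrt{\In_x}$.
\end{proof}

We cannot bound a change of color in the same way. The machines can post a hash
of all colors, and together with $Z$ it reveals the color of $x$. This is why we
pass from $Z$ to $W_j$.

Call a type \emph{$j$-quiet} if it gives $x$ the flag $0$ at level $j$. The
$j$-quiet types are those of color $\lft$ or $\mdl$ if $x_j=0$, and those of
color $\mdl$ or $\rgt$ if $x_j=1$. In both cases they form a subpath with
exactly one change of color.

\begin{lemma}\label{lem:quiet}
If $v$ and $v'$ are $j$-quiet, then
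$h^2(P^j_v,P^j_{v'})\le32N^2\In_x+2N\Ic_{x,j}$.
\end{lemma}

\begin{proof}
Let $u$ and $u'$ be the consecutive $j$-quiet types of different colors. They
are the only two types at their position. So the event
$E=\{U_x\in\{u,u'\}\}$ is determined by $\Theta$, and it has probability $2/N$.
Given $E$, the position and the level $j$ flag of $x$ are fixed, and $U_x$ is
uniform on $\{u,u'\}$ and independent of $W_j$. Let
$\bar P=(P^j_u+P^j_{u'})/2$. By (F2) and (F1),
\[
\Ic_{x,j}\ge\frac2N\,I((W_j,\Pi);U_x\mid E)
\ge\frac2N\bigl(h^2(P^j_u,\bar P)+h^2(P^j_{u'},\bar P)\bigr)
\ge\frac1N\,h^2(P^j_u,P^j_{u'}).
\]
All other steps between $v$ and $v'$ keep the color. By
Lemma~\ref{lem:position} and (F1),
\[
h(P^j_v,P^j_{v'})\le4N\sqrt{\In_x}+\sqrt{N\Ic_{x,j}}.
\]
The lemma follows by squaring and using $(a+b)^2\le2a^2+2b^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hide}]
Let $u=(L,\mdl)$, which is $j$-quiet for every $j$. The instance planted at $x$
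has the profile $\sigma^*$ with $\sigma^*_i=\sigma^{v_i}_i$. Let $P_{(i)}$ be
the distribution obtained from $\sigma^u$ by showing the disguise $v_i$ to
machine $i$ alone. If $i$ has level $j$, then $v_i$ is $j$-quiet. Apply
Lemma~\ref{lem:paste}(b) to $\sigma^u$ and $\sigma^{v_i}$, and then
Lemma~\ref{lem:quiet}. This gives
\[
h^2(P_u,P_{(i)})\le2h^2(P^j_u,P^j_{v_i})\le64N^2\In_x+4N\Ic_{x,j}.
\]
Now apply Lemma~\ref{lem:paste}(a) to $\sigma^u$ and $\sigma^*$:
\[
h^2(P_u,P[\sigma^*])\le4\sum_i h^2(P_u,P_{(i)})
\le256\,tN^2\In_x+16N\sum_i\Ic_{x,j(i)}.
\]
The transcript has distribution $\mu_x$ under $P[\sigma^*]$. Let $\nu_x$ be its
distribution under $P_u$, that is, given $U_x=u$. By (F2),
$h^2(\mu,\nu_x)\le N\Ity_x/2$. Hence, by (F1),
\[
h^2(\mu,\mu_x)\le2h^2(\mu,\nu_x)+2h^2(\nu_x,\mu_x)
\le N\Ity_x+512\,tN^2\In_x+32N\sum_i\Ic_{x,j(i)}.
\]
By (\ref{eq:budget}), the sum over $x$ is at most
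$(N+512tN^2+32tN)C\le545\,tN^2C$.
\end{proof}

\subsection{Subroutines: Separating and Sampling}

\begin{proof}[Proof of Proposition~\ref{prop:separate}]
For $u\ge1$ we have $(u+1)^c-u^c\ge2^c-1=2$. Taking $u=|G|/|H|$ shows that
$\rho_{G\cup H}\ge\rho_G+2\rho_H$ in every merge. For $s\in H$,
\[
d(s_G,s)+r\le d(s_G,s_H)+\rho_H\le\rho_G+2\rho_H,
\]
so (\ref{eq:system}) is preserved. Similarly, every point in the ball of $H$ is
within $\rho_G+2\rho_H$ of $s_G$, so the new ball contains both old balls. The
stopping condition makes the final balls disjoint. The covering property follows
from (\ref{eq:system}), and the bound on the radii from $|G|\le|S|$.
\end{proof}

We use the following theorem of Jowhari, Sa\u{g}lam and Tardos \cite{JST}. For
every constant $a$, integer vectors of length $n$ with polynomially bounded
entries have a randomized linear sketch of $O(\log^3n)$ bits, including its
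random seed, with this property: from the sketch of a nonzero vector one can
draw an index that is uniform on the support, up to total variation distance
$n^{-a}$.

\begin{proof}[Proof of Proposition~\ref{prop:sample}]
Consider a ball with center $s$ and radius $\rho$. Its indicator vector is the
unit vector of $s$, plus the unit vector of $x$ for each record of a pair
$\{s,x\}$ with $d(s,x)\le\rho$. The indicator vector of a region is a signed sum
of such vectors and possibly the all-ones vector. So any linear function of it
can be computed record by record, or added up over the machines. We compute the
sum of its entries and one independent sketch for each draw.
\end{proof}

Both algorithms make polynomially many draws. We choose $a$ large enough to
treat all of them as exactly uniform, at a cost of $O(1/n)$ in the failure
probability. The only other access to the input is to collect the distances
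within a known set, which takes one pass or a constant number of rounds.

\subsection{Sketch-kCenter}

\begin{proof}[Proof of Theorem~\ref{thm:center}]
If a guess $r$ returns a set, then the balls cover $V$, so the set has cost at
most $rk^c$. It therefore suffices to show that the guess $r$ in
$[2\,\opt,4\,\opt)$ succeeds with high probability. The points of $S$ are more
than $r$ apart, so they lie in different optimal clusters and $|S|$ never
exceeds $k$.

Consider one iteration. Call a set $X$ of at most $k$ points \emph{bad} if more
than $|R|/n^\eps$ points of $R$ are farther than $r$ from it. For a fixed bad
set, the probability that none of these points is drawn is at most
$e^{-m/n^\eps}\le n^{-2k-3}$. There are at most $n^{2k}$ bad sets. The new set
$S$ is within distance $r$ of every drawn point, so it is bad with probability
at most $n^{-3}$. By Proposition~\ref{prop:separate}, the new set $R$ lies in
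the old one and has only points farther than $r$ from $S$. Thus, with high
probability, $|R|$ drops by a factor $n^\eps$ in every iteration, and $R$ is
empty after $\lfloor1/\eps\rfloor+1$ iterations.

Each iteration takes two passes. Over all $O(\log n)$ guesses, the sketches and
the collected distances take $k^2n^{2\eps}\log^{O(1)}n$ bits. We set
$\eps=\delta/3$.
\end{proof}

\subsection{Sketch-kMedian}

Write $\cost(X)=\sum_xd(x,X)$. Suppose that $\mathcal A$ is a
$\beta$-approximation for weighted $k$-median.

\begin{lemma}\label{lem:contract}
If an iteration of \skm replaces $S$ by $S'$, then with probability
$1-O(n^{-5})$,
\[
\cost(S')\le2\beta\,\opt+(2\beta+1)n^{-\eps}\cost(S).
\]
\end{lemma}

\begin{proof}
Let $x$ lie in a cell $K$ of scale $j\ge0$. Then $d(x,S)>2^{j-1}$. For $j\ge1$
this is because $x$ is in no ball of scale $j-1$, and for $j=0$ it is because
$x\notin S$. Hence $\diam(K)\le2^{j+1}k^c\le4k^cd(x,S)$. Cells of scale $-1$
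have diameter zero. Summing over all points gives
\[
\sum_K|K|\diam(K)\le4k^c\cost(S).
\]

For a nonempty set $X\subseteq V$ of at most $k$ points, let $\est(X)$ be its
weighted cost on the drawn points. On a cell $K$, the function $d(\cdot,X)$
ranges over an interval of length at most $\diam(K)$. By Hoeffding's inequality,
the contributions of $K$ to $\est(X)$ and $\cost(X)$ differ by more than
$\eta|K|\diam(K)$ with probability at most $2e^{-2m\eta^2}\le2n^{-2k-6}$. Take a
union bound over the at most $n^{2k}$ sets $X$ and the at most $n$ nonempty
cells. With probability $1-O(n^{-5})$, every such $X$ satisfies
\[
|\est(X)-\cost(X)|\le4k^c\eta\,\cost(S)=n^{-\eps}\cost(S).
\]

Let $S^*$ be optimal, and move each of its centers to the nearest drawn point.
If a center $o$ moves to $o'$, then every drawn point $y$ has
$d(y,o')\le d(y,o)+d(o,o')\le2d(y,o)$. So the weighted instance has a solution
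of cost at most $2\,\est(S^*)$, and $\est(S')\le2\beta\,\est(S^*)$. Applying the
last display to $S'$ and to $S^*$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:median}]
Let $\mathcal A$ be the local search algorithm of Arya et al.\ \cite{Arya},
which achieves $\beta=3+\gamma/3$ in polynomial time. For large $n$ we have
$\lambda=(2\beta+1)n^{-\eps}\le n^{-\eps/2}$. The initial cost is at most
$n\Delta$, and $\opt\ge1$. By Lemma~\ref{lem:contract}, with high probability
the final cost is at most
\[
\frac{2\beta}{1-\lambda}\,\opt+\lambda^Tn\Delta
\le\frac{2\beta}{1-\lambda}\,\opt+\frac1n\le(6+\gamma)\,\opt.
\]
There are $T=O(1/\eps)$ iterations of three passes each. An iteration draws
$O(k^{2+2c}n^{2\eps}\log^2n)$ points, so the sketches and the collected
distances take $k^{4+4c}n^{4\eps}\log^{O(1)}n$ bits. Since $4+4c<11$, setting
$\eps=\delta/5$ completes the proof.
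\end{proof}

\section{Conclusion}

When explicit distances are divided adversarially among at least
$2\lceil\log n\rceil$ machines, approximating $k$-center within a fixed factor
$\alpha$ takes nearly linear communication for all $k$ between $2\alpha+1$ and
$n/4$. For $k$-median, $k^{O(1)}n^\delta$ bits per machine suffice for a
constant factor. Two questions remain open. The first is the best $k$-center
ratio that such short messages allow, which for $k=n^{o(1)}$ we place between
$\Omega(k)$ and $O(k^{\log3})$. The second is whether the lower bound holds with
a constant number of machines.

\end{document}
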